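\documentclass[submission, Phys]{SciPost}
\usepackage{amsmath,amssymb}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\cG}{\mathcal{G}}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{center}{\Large \textbf{Can One Hear the Shape of a Subsystem in the Driven Quantum Symmetric Simple Exclusion Process?}}\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
{\bf
We ask what the entanglement spectrum of a subsystem reveals about its shape in the steady state of the open quantum symmetric simple exclusion process (QSSEP). We work at leading order in the system size and take as input the large-size equation of Bernard and Hruza, which had been solved for single intervals. We solve it for any finite union of intervals: the spectrum is given by the R-transform of the measure obtained by collapsing each interval to a point. Using the Ax--Schanuel theorem, we prove that for unequal reservoir densities these spectra obey no linear relation besides mirror symmetry. As a consequence, out of equilibrium, the R\'enyi entropies of a finite union of intervals determine the intervals and both reservoir densities, up to mirror and particle-hole symmetry. This fails for infinitely fine-grained subsystems when the two densities add up to one. We also show that, between an empty and a full reservoir, the supremum over macroscopic bipartitions of the mutual information per site is $\gamma+\log(2/\pi)$, with $\gamma$ Euler's constant.
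}

\vspace{10pt}
\noindent\rule{\textwidth}{1pt}
\tableofcontents
\noindent\rule{\textwidth}{1pt}

\section{Introduction}

In spectral geometry, one attaches to a planar domain the eigenvalues of its Laplacian and asks what they remember of it. Their leading asymptotics gives the area. Kac asked whether the full list gives the shape \cite{Kac}, and the answer turned out to be negative \cite{GWW}.

A many-body state also attaches a spectrum to every region $I$, namely that of the reduced density matrix $\rho_I$. It is encoded in the R\'enyi entropies
\[
S_I^{(q)}=(1-q)^{-1}\log\Tr(\rho_I^q).
\]
In equilibrium, little of the shape survives at leading order. The extensive part of the entropies of a homogeneous Gibbs state sees only the volume of $I$. In the vacuum of a massless Dirac fermion the dependence on $I$ is richer, but the entropies of a union of intervals are just signed sums of entropies of single intervals \cite{CFH}.

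Driven diffusive systems can be expected to remember more, because their coherences are long ranged and produce an extensive mutual information \cite{GullansHuse}. The solvable model for this regime is the open quantum symmetric simple exclusion process (QSSEP) \cite{BJ19,BJ21}, whose steady state is described by free probability \cite{Biane,HB}. Bernard and Hruza \cite{BH} reduced the spectrum of a subsystem of QSSEP to a nonlinear boundary value problem. It was solved for single intervals \cite{BH,BH2} and perturbatively for two small ones \cite{BH}. For several intervals, Ref.~\cite{BH} gives an ansatz whose coefficients are fixed by a system of transcendental matching conditions. More recently, McCulloch \cite{McCulloch} obtained the time-dependent spectrum of a half-line. To our knowledge, neither a closed formula for a general subsystem nor the inverse problem has been considered.

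We find such a formula and use it to answer Kac's question for QSSEP. Out of equilibrium, the extensive part of the R\'enyi entropies of a finite union of intervals determines the number, lengths and positions of the intervals, together with both reservoir densities, up to two obvious symmetries. This follows from a stronger property: the spectra of different configurations are linearly independent, so that nothing like the reduction to single intervals of Ref.~\cite{CFH} can hold. Some restriction on the subsystem is needed, since we construct continuous families of infinitely fine-grained subsystems with identical R\'enyi entropies. The formula also tells us how to cut the chain so as to maximize the mutual information.

Our only input about QSSEP is the large-size description of Ref.~\cite{BH}, recalled in Eq.~\eqref{eq:input}. We do not rederive it from the microscopic dynamics. All theorems below concern the limiting spectra that it defines.

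\section{Results on the shape of subsystems in QSSEP}\label{sec:results}

QSSEP describes spinless fermions on $N$ sites with the Hamiltonian increment
\begin{equation}
dH_t=\sum_{j=1}^{N-1}\big(c_{j+1}^\dagger c_j\,dW_t^j+c_j^\dagger c_{j+1}\,d\overline W{}_t^j\big),
\end{equation}
where the $W^j$ are independent complex Brownian motions. Lindblad terms couple the first and last sites to reservoirs of densities $n_a,n_b\in[0,1]$. \emph{Throughout, we assume $n_a\neq n_b$.} For each realization of the noise the steady state is Gaussian, with matrix of coherences $G_{ij}=\Tr(\rho\,c_i^\dagger c_j)$.

We place site $i$ at $x=i/N$. A \emph{region} is a non-empty finite union $I\subset[0,1]$ of closed intervals of positive length. Two regions are called disjoint if their interiors are. The \emph{spectrum} $\sigma_I$ is the large $N$ limit of $N^{-1}\mathbb E\sum_\lambda\delta_\lambda$, where $\lambda$ runs over the eigenvalues of the block $G_I$. Its total mass is the length of $I$ (in Ref.~\cite{BH} it is normalized to one). The mean entropies per site are
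\begin{equation}\label{eq:entropies}
s^{(q)}_I=\frac1{1-q}\int\log[\lambda^q+(1-\lambda)^q]\,d\sigma_I(\lambda),\qquad s^{(1)}_I=\int\eta(\lambda)\,d\sigma_I(\lambda),
\end{equation}
with $\eta(\lambda)=-\lambda\log\lambda-(1-\lambda)\log(1-\lambda)$. The mutual information of disjoint regions is $i^{(q)}(A;B)=s_A^{(q)}+s_B^{(q)}-s_{A\cup B}^{(q)}$.

We use the following result of Ref.~\cite{BH} (Sections 2, 3 and Appendix B). For $n_a=0$ and $n_b=1$, the spectrum is a positive measure on $[0,1]$ whose resolvent $R(z)=\int d\sigma_I(\lambda)/(z-\lambda)$ is given, as a series in $1/z$, by
\begin{equation}\label{eq:input}
R(z)=\int_I\frac{dx}{z-b_z(x)},\qquad \Big(\frac1{b_z'(x)}\Big)'=\frac{\mathbb I_{x\in I}}{z-b_z(x)},\qquad b_z(0)=0,\quad b_z(1)=1,
\end{equation}
with $b_z$ and $b_z'$ continuous in $x$. For other densities, the spectrum is the image of this one under $\lambda\mapsto n_a+(n_b-n_a)\lambda$.

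We shall also consider limits of finer and finer regions, taken after $N\to\infty$. A \emph{profile} is a measurable function $\theta:[0,1]\to[0,1]$, defined up to null sets. It gives the local fraction of the chain that belongs to the subsystem, and a region has the profile $\theta=\mathbb I_I$. We say that regions $I_n$ converge to $\theta$ if $|I_n\cap[0,x]|\to\int_0^x\theta$ for all $x$. Every profile is such a limit. To a profile we associate
\begin{equation}\label{eq:m}
m(x)=\int_0^x(1-\theta(y))\,dy,\qquad L=m(1),\qquad \cG(w)=\int_0^1\frac{dx}{w-m(x)} .
\end{equation}
Thus $\cG$ is the Cauchy transform of the probability measure $\mu$ on $[0,L]$ which is the image of $dx$ under $m$. For a region made of $k$ intervals of lengths $\ell_j$, the map $m$ collapses the $j$-th interval to a point $m_j$, and
\begin{equation}\label{eq:G-region}
\cG(w)=\log\frac{w}{w-L}+\sum_{j=1}^k\frac{\ell_j}{w-m_j}.
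\end{equation}
We denote by $K$ the inverse function of $\cG$ near $w=\infty$. It is $1/t$ plus the R-transform of $\mu$, that is $K(t)=t^{-1}+\sum_{n\ge1}\kappa_nt^{n-1}$, where the $\kappa_n$ are the free cumulants of $\mu$ \cite{NS}.

\begin{theorem}[Spectrum of any subsystem]\label{th:formula}
(i) For every region,
\begin{equation}\label{eq:master}
R(z)=\frac{w-L}{z-n_b}-\frac{w}{z-n_a},\qquad w=K\Big(\log\frac{z-n_a}{z-n_b}\Big).
\end{equation}
If regions converge to a profile $\theta$, their spectra converge weakly to a measure $\sigma_\theta$ given by the same formula.

(ii) Let $n_a=0$, $n_b=1$ and $\nu=\log\frac{1-\lambda}{\lambda}$. For every profile and every real $\nu$, the equation $\cG(w)=-\nu-i\pi$ has at most one solution $w_\nu$ with $\im w_\nu>0$. Setting $\im w_\nu=0$ when there is none, we have
\begin{equation}\label{eq:density}
d\sigma_\theta=\frac1\pi\,\im w_\nu\,d\nu\ \le\ \frac{d\nu}{\pi^2+\nu^2}.
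\end{equation}
\end{theorem}

Let us look at three cases. For the whole chain, $\cG(w)=1/w$ and we recover the Cauchy law $d\nu/(\pi^2+\nu^2)$ of Ref.~\cite{BH}. By Eq.~\eqref{eq:density}, this law dominates the spectrum of every subsystem pointwise. For $I=[c,1]$, the substitution $Q=e^{-(1-c)/(w-c)}$ turns the equation for $w$ into $\frac c{1-c}\log Q=1+\frac z{1-z}Q$, which is the equation of Appendix C of Ref.~\cite{BH}. Finally, the uniform profile $\theta=1-L$, with $0<L<1$, has $m(x)=Lx$, and hence
\begin{equation}\label{eq:uniform}
K(t)=\frac L{1-e^{-Lt}},\qquad d\sigma_\theta=\frac{L\sin(\pi L)}{2\pi\,[\cosh(L\nu)-\cos(\pi L)]}\,d\nu .
\end{equation}
At $\theta=1/2$ this is the arcsine law $d\lambda/(2\pi\sqrt{\lambda(1-\lambda)})$.

We now turn to the inverse problem. If the reservoir densities and the eigenvalues of $G_I$ are known, the shape can be reconstructed explicitly.

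\begin{theorem}[Reconstruction]\label{th:inverse}
For given $n_a\ne n_b$, the spectrum $\sigma_\theta$ determines the profile $\theta$. For $n_a=0$ and $n_b=1$,
\begin{equation}\label{eq:inversion}
K(t)=\frac1{1-e^{-t}}-\int\frac{1-\lambda}{1-\lambda+\lambda e^{-t}}\,d\sigma_\theta(\lambda),
\end{equation}
and $\theta=1-m'$, where $m$ is the quantile function of $\mu$. Among regions with at most $k$ intervals, the $2k$ moments $\int\lambda^n d\sigma_I$, $0\le n<2k$, already determine $I$.
\end{theorem}

An observer who only knows the eigenvalues of $\rho_I$ has less information. The reservoir densities are unknown, and the entropies \eqref{eq:entropies} do not distinguish $\lambda$ from $1-\lambda$. Call $X=(I,n_a,n_b)$ a \emph{configuration} if $I$ is a region and $n_a\ne n_b$. Two operations preserve all its entropies:
\[
\text{mirror: } X\mapsto(1-I,n_b,n_a),\qquad \text{particle-hole: } X\mapsto\bar X=(I,1-n_a,1-n_b).
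\]
The first preserves the spectrum $\sigma_X$, and the second reflects it by $\lambda\mapsto1-\lambda$. Our main results say that there is no other coincidence.

\begin{theorem}[Independence]\label{th:indep}
The spectra of finitely many configurations, no two of which are equal or mirror images, are linearly independent.
\end{theorem}

\begin{theorem}[Hearing the shape]\label{th:hear}
(i) Let $X,X'$ be configurations and $C>0$. If $s_X^{(q)}=C\,s_{X'}^{(q)}$ for all integers $q\ge2$, then $C=1$ and $X=X'$ up to mirror and particle-hole symmetry.

(ii) Similarly, the mutual informations $i^{(q)}(A;B)$, $q=2,3,\dots$, of two disjoint regions, known up to a common positive factor, determine $(\{A,B\},n_a,n_b)$ up to these symmetries, acting simultaneously on $A$ and $B$.
\end{theorem}

The factor $C$ allows one to compare the total entropies $Ns^{(q)}_X$ and $N's^{(q)}_{X'}$ in chains of different lengths. In this sense the entropies of a region also determine the length of the chain that contains it.

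Theorem \ref{th:hear} does not extend from regions to profiles.

\begin{theorem}[Profiles with equal entropies]\label{th:deaf}
Let $n_a+n_b=1$ and $0<L<1$, and let $P$ be a real polynomial. For every small enough real $\epsilon$, there is a profile with $\int_0^1\theta=1-L$ and
\begin{equation}\label{eq:K-eps}
K(t)=\frac L{1-e^{-Lt}}+\epsilon\,P(t^2)\,e^{-t^2}.
\end{equation}
Different functions $\epsilon P$ give different profiles. All of them have the same entropies $s^{(q)}$, for every $q>0$, as the uniform profile $\theta=1-L$.
\end{theorem}

Lastly, having all subsystems at hand allows us to optimize over them.

\begin{theorem}[Optimal cut]\label{th:cut}
The von Neumann entropy $s^{(1)}_\theta$ is a non-decreasing and strictly concave function of the profile. For disjoint regions $A$ and $B$,
\begin{equation}
i^{(1)}(A;B)\le\min\big(s_A^{(1)},s_B^{(1)}\big),\qquad i^{(1)}(A;B)<i_{\max}:=2s^{(1)}_{\theta=1/2}-s^{(1)}_{\theta=1}.
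\end{equation}
The value $i_{\max}$ is approached when $A$ converges to the profile $1/2$ and $B$ is its complement. For $n_a=0$ and $n_b=1$,
\begin{equation}\label{eq:constants}
s^{(1)}_{[0,1]}=\log(2\pi)-\gamma-1\simeq0.2607,\qquad i_{\max}=\gamma+\log\frac2\pi\simeq0.1256 .
\end{equation}
\end{theorem}

In particular, the coherent information $s^{(1)}_B-s^{(1)}_{A\cup B}$ is never positive, even at maximal driving.

Theorems \ref{th:formula}(i) and \ref{th:inverse} are proved in Section \ref{sec:method}, and Theorems \ref{th:indep} and \ref{th:hear} in Section \ref{sec:proof}. The remaining proofs are in the appendices.

\section{Mathematical method}\label{sec:method}

Take $n_a=0$ and $n_b=1$, and write $t(z)=\log\frac z{z-1}$. According to Eq.~\eqref{eq:input}, the function $u=z-b_z$ is exponential inside $I$ and linear outside. The ratio $u/u'$ is therefore constant inside $I$ and has slope one outside. It equals $m(x)$ up to a single constant, and this solves all the matching conditions at once.

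Accordingly, we set $w=K(t(z))$ and define, for large $z$,
\begin{equation}\label{eq:solution}
b_z(x)=z-u(x),\qquad u(x)=z\exp\Big(-\int_0^x\frac{dy}{w-m(y)}\Big).
\end{equation}
We have $u(0)=z$ and $u(1)=ze^{-t(z)}=z-1$, which are the boundary conditions. Moreover,
\[
\frac1{b_z'}=\frac{w-m}{u},\qquad\Big(\frac1{b_z'}\Big)'=\frac{1-m'}{u}=\frac{\mathbb I_I}{z-b_z}.
\]
Since $w=z+O(1)$, this solution is a power series in $1/z$. It is the only one. Indeed, the equation reads $b_z''=-\mathbb I_I\,(b_z')^2/(z-b_z)$, so each coefficient of $b_z$ is fixed by the previous ones and by the boundary conditions. The resolvent is now the integral of a derivative,
\[
R(z)=\int_0^1\Big(\frac1{b_z'}\Big)'dx=\frac{w-L}{z-1}-\frac wz .
\]
An affine change of $z$ gives Eq.~\eqref{eq:master} for general densities.

Eq.~\eqref{eq:master} expresses each moment of the spectrum as a polynomial in $L$ and the moments of $\mu$. If regions converge to $\theta$, their functions $m$ converge pointwise, and so do all these moments. As the spectra are supported in $[0,1]$, they converge weakly. This proves Theorem \ref{th:formula}(i).

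For later use, note that the reflected profile $\theta(1-x)$ has
\begin{equation}\label{eq:mirror}
\check m(x)=L-m(1-x),\qquad \check K(t)=L-K(-t).
\end{equation}
Exchanging also $n_a$ and $n_b$ sends $w$ to $L-w$ and leaves Eq.~\eqref{eq:master} unchanged. This is the mirror symmetry.

\paragraph{Reconstruction.}
An affine map acts triangularly on moments, so it is enough to prove Theorem \ref{th:inverse} for $n_a=0$ and $n_b=1$. We solve Eq.~\eqref{eq:master} for $w$. Since $\sigma_\theta$ has mass $1-L$, we obtain $w=W(z)$ with
\begin{equation}\label{eq:W}
W(z):=z(z-1)R(z)+Lz=z-\int(1-\lambda)\,d\sigma_\theta-\int\frac{\lambda(1-\lambda)}{z-\lambda}\,d\sigma_\theta .
\end{equation}
Substituting $z=1/(1-e^{-t})$ gives Eq.~\eqref{eq:inversion}. There, the coefficient of $t^{n-1}$ in the integrand is a polynomial of degree $n$ in $\lambda$. The moments of $\sigma_\theta$ of orders $0,\dots,n$ therefore determine $L$ and $\kappa_1,\dots,\kappa_n$, and hence the moments of $\mu$ up to order $n$. So $\sigma_\theta$ determines $\mu$. The function $m$ is continuous and non-decreasing, hence it is the quantile function of $\mu$.

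For a region with at most $k$ intervals, $\mu$ is the Lebesgue measure on $[0,L]$ plus at most $k$ atoms. Suppose two such regions have the same first $2k$ spectral moments. The difference of their measures $\mu$ is then supported on at most $2k$ points and has vanishing moments of orders $0,\dots,2k-1$. It is zero, because a Vandermonde matrix is invertible. This proves Theorem \ref{th:inverse}.

\paragraph{A finite-size ancestor.}
Theorem \ref{th:inverse} has a classical combinatorial counterpart, which we do not use. The principal minors of $G$ average to the correlation functions of the classical exclusion process \cite{BJ19}. For $n_a=0$, $n_b=1$ and unit boundary rates, these equal $\prod_{r=1}^n\frac{i_r-r+1}{N+2-r}$ at sites $i_1<\dots<i_n$ (see \cite{DLS}). Summed over the $n$-subsets of a set of sites, the numerators count placements of $n$ rooks on the Ferrers board whose column heights are these sites. Foata and Sch\"utzenberger showed that a Ferrers board with distinct column heights is determined by its rook numbers \cite{FS}. Hence, at fixed $N$, the \emph{averaged characteristic polynomial} of a block of $G$ determines its set of sites.

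\section{Proof that the shape can be heard}\label{sec:proof}

By Eq.~\eqref{eq:G-region}, the function $w(z)$ of a region solves an equation involving the exponential of a rational function. Relations between such functions are controlled by Ax's theorem, which is Schanuel's conjecture for power series \cite{Ax}:
\begin{quote}
If $f_1,\dots,f_n\in z^{-1}\mathbb C[[z^{-1}]]$ are linearly independent over $\mathbb Q$, then the field $\mathbb C(z,f_1,\dots,f_n,e^{f_1},\dots,e^{f_n})$ has transcendence degree at least $n$ over $\mathbb C(z)$.
\end{quote}
Our use of differentials below is also borrowed from Ref.~\cite{Ax}.

\paragraph{Algebraic relations.}
Using the mirror symmetry, write the configurations of Theorem \ref{th:indep} as distinct triples $X_i=(I_i,n_i,n_i')$ with $n_i<n_i'$. To each we attach three rational functions,
\[
Q_i(z)=\frac{z-n_i}{z-n_i'},\qquad U_i(w)=\frac w{w-L_i},\qquad r_i(w)=\sum_j\frac{\ell_{ij}}{w-m_{ij}} .
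\]
Here $r_i$ is not constant, and $L_i=0$ only if $I_i$ is the whole chain. Let $w_i\in\mathbb C((z^{-1}))$ be the series $w$ of Eq.~\eqref{eq:master}, which has a simple pole at infinity. Then $f_i=r_i(w_i)$ vanishes at infinity, and Eq.~\eqref{eq:G-region} gives
\begin{equation}\label{eq:exp}
e^{f_i}=Q_i(z)/U_i(w_i).
\end{equation}
Call a set $J$ of indices a \emph{circuit} if the $w_i$, $i\in J$, are algebraically dependent over $\mathbb C(z)$, and $J$ is minimal with this property. We claim that \emph{$L_i=0$ for every index $i$ in a circuit.}

Let $J$ be a circuit and $E=\mathbb C(z,(w_i)_{i\in J})$. This field has transcendence degree $|J|-1$ over $\mathbb C(z)$, and it contains $f_i$ and $e^{f_i}$ for $i\in J$. By Ax's theorem there are integers $h_i$, not all zero, with $\sum_{i\in J}h_if_i=0$. This is a non-trivial algebraic relation between those $w_i$ for which $h_i\ne0$. By minimality, all the $h_i$ are non-zero. Exponentiating and using Eq.~\eqref{eq:exp}, we get a second relation, so that
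\[
\sum_{i\in J}h_i\,r_i(w_i)=0,\qquad\prod_{i\in J}U_i(w_i)^{h_i}=\prod_{i\in J}Q_i(z)^{h_i}.
\]

Consider now the space of K\"ahler differentials of $E$ over $\mathbb C$. Its dimension over $E$ is the transcendence degree $|J|$, and it is spanned by the $|J|+1$ elements $dz$ and $dw_i$. These elements thus satisfy exactly one linear relation, up to a factor. Differentiation gives
\[
\sum_{i\in J}h_i\,r_i'(w_i)\,dw_i=0,\qquad\sum_{i\in J}h_i\,\frac{U_i'}{U_i}(w_i)\,dw_i-\Big(\sum_{i\in J}h_i\frac{Q_i'}{Q_i}(z)\Big)dz=0 .
\]
The first relation has non-zero coefficients, so the second is a multiple of it. That is, for some $\Lambda\in E$,
\begin{equation}\label{eq:proportional}
\sum_{i\in J}h_i\Big(\frac1{z-n_i}-\frac1{z-n_i'}\Big)=0,\qquad-\frac{L_i}{w_i(w_i-L_i)}=\Lambda\,r_i'(w_i)\quad(i\in J).
\end{equation}
The first equation forces $|J|\ge2$.

Suppose that $L_i>0$ for some $i\in J$. Then $\Lambda\ne0$, and so $L_i>0$ for all $i\in J$. The second equation becomes $F_i(w_i)=1/\Lambda$, where
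\[
F_i(w)=\frac{w(w-L_i)}{L_i}\sum_j\frac{\ell_{ij}}{(w-m_{ij})^2}.
\]
This function has a pole at each $m_{ij}$, also when $m_{ij}$ is $0$ or $L_i$, so it is not constant. Any two of the $w_i$, $i\in J$, are therefore algebraically dependent. By minimality $J$ has two elements, say $1$ and $2$.

The first equation in \eqref{eq:proportional} now gives $n_1=n_2$, $n_1'=n_2'$ and $h_1=-h_2$. Hence $f_1=f_2$, and Eq.~\eqref{eq:exp} gives $U_1(w_1)=U_2(w_2)$. This means that $w_1/L_1=w_2/L_2$. Calling this non-constant series $v$, the equality $f_1=f_2$ becomes an identity between rational functions of $v$,
\[
\sum_j\frac{\ell_{1j}/L_1}{v-m_{1j}/L_1}=\sum_j\frac{\ell_{2j}/L_2}{v-m_{2j}/L_2}.
\]
The residues add up to $(1-L_i)/L_i$, so $L_1=L_2$, and then $r_1=r_2$. The two regions have the same measure $\mu$ and must coincide. Thus $X_1=X_2$, a contradiction which proves the claim.

\paragraph{Linear relations.}
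Suppose that $\sum_ic_i\sigma_{X_i}=0$, where we keep only the terms with $c_i\ne0$. By Eq.~\eqref{eq:master},
\[
\sum_ic_i\Big[\frac{(n_i'-n_i)\,w_i}{(z-n_i)(z-n_i')}-\frac{L_i}{z-n_i'}\Big]=0 .
\]
Each $w_i$ then lies in the field generated by $z$ and the other $w_j$, so each index belongs to a circuit. By the claim, every $I_i$ is the whole chain.

In that case $w_i=1/t_i$ with $t_i=\log Q_i(z)$, and the relation reads $\sum_ic_i\,t_i'/t_i=0$. We continue it analytically along a loop, based near infinity, that avoids the finite set of points $n_i,n_i'$. We choose the winding numbers around these points to be all different, except that those around $n_1$ and $n_1'$ are equal. Then $t_1$ returns to itself, while every other $t_i$ is shifted by a non-zero constant. At large $z$ we now have $t_1'/t_1=-1/z+O(z^{-2})$, and $t_i'/t_i=O(z^{-2})$ for $i\ne1$. Hence $c_1=0$, a contradiction. This proves Theorem \ref{th:indep}.

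\paragraph{From entropies to the shape.}
Let $[X]$ be the class of $X$ under mirror and particle-hole symmetry. The measure $\sigma_X+\sigma_{\bar X}$ depends only on $[X]$, and by Theorem \ref{th:indep} these measures are linearly independent for distinct classes. We show in Appendix \ref{app:renyi} that a real linear relation between entropies, valid for all integers $q\ge2$, implies the same relation between these measures. It therefore holds between the classes themselves, seen as formal symbols.

In Theorem \ref{th:hear}(i) we obtain $[X]=C[X']$, which is the statement. In (ii), leaving the densities implicit, we obtain
\[
[A]+[B]-[A\cup B]=C\big([A']+[B']-[A'\cup B']\big).
\]
Adding up the coefficients gives $C=1$. Nothing cancels within either side, because a union is longer than its two parts. Hence $[A\cup B]=[A'\cup B']$ and, after relabelling, $[A]=[A']$ and $[B]=[B']$. After applying a symmetry to the primed data, we may assume that the two unions and the two pairs of densities coincide.

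A symmetry that fixes $(n_a,n_b)$ acts on regions either trivially or by $I\mapsto1-I$, and the latter requires $n_a+n_b=1$. If $A'=A$ or $B'=B$, then both equalities hold, since the unions agree. Otherwise $A'=1-A$, $B'=1-B$ and $n_a+n_b=1$, and a single symmetry maps one pair to the other. This proves Theorem \ref{th:hear}.

\section{Conclusion}

At large size, the spectrum of a subsystem of the open QSSEP is an R-transform of its shape. For finite unions of intervals and any non-zero driving, this dependence is rigid enough for the R\'enyi entropies to determine the subsystem and the reservoir densities, up to symmetry. In equilibrium, by contrast, their extensive part depends on the subsystem only through its length.

Between the regions of Theorem \ref{th:hear} and the profiles of Theorem \ref{th:deaf} lie the general measurable sets, for which $\theta$ takes only the values $0$ and $1$. Their spectrum determines them, by Theorem \ref{th:inverse}, but we do not know whether their R\'enyi entropies do. Our proofs also give no stability estimate, and it would be useful to know how many intervals can be resolved from one realization at finite $N$.

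Finally, Theorem \ref{th:cut} bears on the question of information transfer raised at the end of Ref.~\cite{BH}. Since the coherent information between regions is never positive at leading order, the hashing bound applied directly to the steady state yields no extensive rate.

\begin{appendix}

\section{Derivation of the spectral density}\label{app:density}

We prove Theorem \ref{th:formula}(ii). The argument is in the spirit of Biane's analysis of free convolution with a semicircle \cite{Biane97}. Let $\mathbb H$ be the upper half-plane. The function $t(z)$ maps $\mathbb H$ conformally onto the strip $-\pi<\im t<0$, and $t(\lambda+i0)=-\nu-i\pi$ for $0<\lambda<1$. By Eq.~\eqref{eq:W}, $W$ maps $\mathbb H$ into itself. The identity
\begin{equation}\label{eq:subordination}
\cG(W(z))=t(z)
\end{equation}
holds at large $z$, and hence on all of $\mathbb H$.

For $w\in\mathbb H$, the Cauchy--Schwarz inequality gives $|\cG(w)|^2\le-\im\cG(w)/\im w$, that is $\im w\le\im(1/\cG(w))$. Therefore $\im W(z)\le\im(1/t(z))$. As $z\to\lambda\in(0,1)$, the right-hand side tends to $\pi/(\pi^2+\nu^2)$, locally uniformly. By Stieltjes inversion in Eq.~\eqref{eq:W}, $\sigma_\theta$ is absolutely continuous on $(0,1)$. Since $|d\nu|=d\lambda/(\lambda(1-\lambda))$, we get
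\[
d\sigma_\theta=\frac1\pi\,\im W(\lambda+i0)\,d\nu\le\frac{d\nu}{\pi^2+\nu^2}.
\]
There are no atoms at the endpoints either. Indeed, as $\varepsilon\downarrow0$, Eq.~\eqref{eq:W} gives $W(i\varepsilon)\to-\sigma_\theta(\{0\})$ and $W(1+i\varepsilon)\to L+\sigma_\theta(\{1\})$. In both limits $t$ diverges, whereas $\cG$ is finite outside $[0,L]$.

If $W(\lambda+i0)$ lies in $\mathbb H$, it solves $\cG(w)=-\nu-i\pi$. It remains to show that any solution in $\mathbb H$ equals $W(\lambda+i0)$.

Let $V=-\im\cG$, a positive harmonic function on $\mathbb H$, and let $\Omega=\{w\in\mathbb H:V(w)<\pi\}$. This set is connected. To see it, note that $V$ tends to zero on the connected arc $(\mathbb R\cup\{\infty\})\setminus[0,L]$, so one component of $\Omega$ contains a neighbourhood of this arc in $\mathbb H$. Any other component would be bounded, with boundary in $\{V=\pi\}\cup[0,L]$. Now $\mu$ dominates the Lebesgue measure on $[0,L]$, which is the image of $(1-\theta)dx$ under $m$. Hence $V(w)$ is at least the angle under which $[0,L]$ is seen from $w$, and this angle tends to $\pi$ on $(0,L)$. On the second component, $V$ would then be bounded and tend to $\pi$ at every boundary point except possibly $0$ and $L$. The maximum principle would give $V=\pi$ there, which is absurd.

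The analytic map $W\circ t^{-1}\circ\cG$ is the identity near infinity, and hence on all of $\Omega$. Let $w_0\in\mathbb H$ solve $\cG(w_0)=-\nu-i\pi$, and let $D\subset\mathbb H$ be any disc around $w_0$. Since $\cG(D)$ is open, for small $\varepsilon$ there is $w_\varepsilon\in D$ with $\cG(w_\varepsilon)=t(\lambda+i\varepsilon)$. This point lies in $\Omega$, so $w_\varepsilon=W(\lambda+i\varepsilon)$. Thus $W(\lambda+i\varepsilon)\to w_0$, as required.

\section{From the R\'enyi entropies to the symmetrized spectrum}\label{app:renyi}

Let $\sigma=\sigma_+-\sigma_-$ be a finite signed measure on $[0,1]$ without atoms. By Theorem \ref{th:formula}(ii), any real linear combination of spectra is of this kind. We assume that $\int\log[\lambda^q+(1-\lambda)^q]\,d\sigma=0$ for $q=2,3,\dots$, and show that $\sigma$ and its reflection under $\lambda\mapsto1-\lambda$ add up to zero.

With $\nu=\log\frac{1-\lambda}\lambda$, the functions
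\[
\Psi_\pm(q)=\int\Big[q\log\max(\lambda,1-\lambda)+\log\big(1+e^{-q|\nu|}\big)\Big]d\sigma_\pm
\]
are analytic for $\mathrm{Re}\,q>0$, and their real parts are bounded above. So $e^{\Psi_+}-e^{\Psi_-}$ is bounded and analytic in this half-plane. Its zeros $2,3,\dots$ violate the Blaschke condition, and it vanishes identically. Hence $\Psi_+=\Psi_-$ for all $q>0$.

Letting $q\to\infty$ shows that the terms linear in $q$ cancel. Differentiating the rest gives $\int g(q|\nu|)\,d\sigma=0$, with $g(x)=x/(1+e^x)$. We integrate against $q^{i\xi-1}dq$ and find, for real $\xi$,
\[
\Big(\int_0^\infty g(x)\,x^{i\xi-1}dx\Big)\int|\nu|^{-i\xi}\,d\sigma=0 .
\]
The first factor is analytic near the real axis and equals $\log2$ at $\xi=0$, so its zeros are isolated. The second factor is continuous, so it vanishes for all $\xi$. By Fourier inversion, the image of $\sigma$ under $\lambda\mapsto|\nu|$ is zero. This is the assertion, since $|\nu|$ determines the pair $\{\lambda,1-\lambda\}$.

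\section{Construction of profiles with equal R\'enyi entropies}\label{app:deaf}

We prove Theorem \ref{th:deaf}. Let $\phi(t)=P(t^2)e^{-t^2}$ and define $K$ by Eq.~\eqref{eq:K-eps}. Then $K/(K-L)=e^{Lt+\psi(t)}$, with
\[
\psi(t)=\log\Big(1+\frac\epsilon L\,\phi(t)(1-e^{-Lt})\Big)-\log\Big(1+\frac\epsilon L\,\phi(t)(e^{Lt}-1)\Big).
\]
For small $\epsilon$, this function is analytic in the strip $|\im t|<3\pi/L$, where $\psi$ and $\psi'$ are uniformly $O(\epsilon)$. It is real on the real axis, and $\psi(t)=O(t^2)$ at the origin.

By the contraction principle, the equation $Lt+\psi(t)=\zeta$ has an analytic solution $t=T(\zeta)$ for $|\im\zeta|<\pi$. This solution is real for real $\zeta$ and satisfies $T(0)=0$, $T'(0)=1/L$ and $T'=1/L+O(\epsilon)$. For small $\epsilon$ we thus have $\mathrm{Re}\,T'>1$, so that $\im(T(\zeta)-\zeta)$ has the sign of $\im\zeta$.

Now put $\zeta=\log\frac w{w-L}$. As a function of $w$, the difference $T(\zeta)-\zeta$ is analytic outside $[0,L]$ and real on the rest of the real axis. It has negative imaginary part on $\mathbb H$ and behaves as $(1-L)/w$ at infinity. By the Nevanlinna representation, it is the Cauchy transform of a positive measure of mass $1-L$ on $[0,L]$. Adding the Lebesgue measure on $[0,L]$ gives a probability measure $\mu$ with Cauchy transform $T(\zeta)$, whose inverse is $K$. Since $\mu$ dominates the Lebesgue measure, its quantile function $m$ is $1$-Lipschitz, with $m(0)=0$ and $m(1)=L$. Then $\theta=1-m'$ is the required profile. Different functions $K$ clearly require different profiles.

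When $n_a+n_b=1$, reflecting the spectrum by $\lambda\mapsto1-\lambda$ amounts to reflecting the profile. By Eqs.~\eqref{eq:master} and \eqref{eq:mirror}, the symmetrized spectrum then depends only on $L$ and on $K(t)-K(-t)$. Neither changes when the even function $\epsilon\phi$ is added to $K$, so the entropies do not change either.

\section{Formula for the von Neumann entropy and the optimal cut}\label{app:entropy}

We prove Theorem \ref{th:cut}. The function $\cG$ maps $(L,\infty)$ bijectively onto $(0,\infty)$, and $(-\infty,0)$ onto itself. So $K(t)$ is defined and analytic for all real $t\neq0$, and we can set
\[
J_\theta(t)=\int_0^t\Big(K(t')-\frac1{t'}-\kappa_1\Big)dt',\qquad\kappa_1=\int_0^1m(x)\,dx .
\]
For the empty profile this gives $J_0(t)=\log\frac{\sinh(t/2)}{t/2}$, and for the whole chain $J_1=0$.

\paragraph{Integral representation.}
In this paragraph $\sigma_\theta$ denotes the spectrum for $n_a=0$ and $n_b=1$, so that $s^{(1)}_\theta=\int\eta(n_a+\Delta\lambda)\,d\sigma_\theta$ with $\Delta=n_b-n_a$. Let $Z$ be the set of real $z$ with $n_a+\Delta z\notin[0,1]$. For $0\le\lambda\le1$,
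\[
\eta(n_a+\Delta\lambda)=(1-\lambda)\eta(n_a)+\lambda\eta(n_b)+|\Delta|\int_Z\big[\log(1-\lambda/z)+\lambda\,t(z)\big]dz .
\]
Indeed, the bracket vanishes at $\lambda=0$ and $\lambda=1$, and both sides have the second derivative $-|\Delta|\int_Z(z-\lambda)^{-2}dz$. This is a form of the known relation between entropy and counting statistics \cite{KL,McCulloch}.

The bracket is non-negative, so we may integrate against $\sigma_\theta$ and exchange the integrals. By analyticity, Eq.~\eqref{eq:inversion} holds for all real $t\ne0$. Its constant term gives $\int\lambda\,d\sigma_\theta=\int_0^1x\,\theta(x)\,dx$, and its integral over $t$ gives
\[
\int\big[\log(1-\lambda+\lambda e^{-t})+\lambda t\big]d\sigma_\theta=J_0(t)-J_\theta(t).
\]
Since $1-\lambda/z=1-\lambda+\lambda e^{-t(z)}$, we arrive at
\begin{equation}\label{eq:vN}
s^{(1)}_\theta=\int_0^1\theta(x)\big[(1-x)\eta(n_a)+x\,\eta(n_b)\big]dx+|\Delta|\int_Z\big[J_0(t(z))-J_\theta(t(z))\big]dz .
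\end{equation}

\paragraph{Concavity and monotonicity.}
The integrated R-transform has a variational form, known from the asymptotics of rank-one spherical integrals \cite{GM}:
\begin{equation}\label{eq:variational}
J_\theta(t)=\max_p\int_0^1\big[t\,(p(x)-1)\,m(x)+\log p(x)\big]dx .
\end{equation}
Here $p$ runs over probability densities on $[0,1]$, and the unique maximizer is $p_\theta=1/[t(K(t)-m)]$. To check this, insert the inequality $\log p\le\log p_\theta+p/p_\theta-1$, which is strict unless $p=p_\theta$. The maximum is found to be $tK(t)-1-t\kappa_1+\int\log p_\theta$. It vanishes as $t\to0$, and its derivative is $K(t)-1/t-\kappa_1$ because $\cG(K(t))=t$.

As a maximum of affine functions of $\theta$, $J_\theta(t)$ is convex in $\theta$. Equality in the convexity inequality requires the two profiles to have the same maximizer. Their functions $m$ then differ by a constant, which is zero at $x=0$. So $J_\theta(t)$ is strictly convex for $t\ne0$, and $s^{(1)}_\theta$ is strictly concave by Eq.~\eqref{eq:vN}.

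Next let $\theta_1\le\theta_2$. Using $p_{\theta_2}$ as a trial density in Eq.~\eqref{eq:variational} gives
\[
J_{\theta_1}(t)-J_{\theta_2}(t)\ge\int_0^1t\,(p_{\theta_2}-1)(m_{\theta_1}-m_{\theta_2})\,dx .
\]
The right-hand side is the covariance, under $dx$, of the functions $t\,p_{\theta_2}$ and $m_{\theta_1}-m_{\theta_2}$. Both are non-decreasing in $x$, so the covariance is non-negative. Eq.~\eqref{eq:vN} then gives $s^{(1)}_{\theta_1}\le s^{(1)}_{\theta_2}$, and the first bound of Theorem \ref{th:cut} follows.

For the second bound, strong subadditivity at finite $N$ gives $i^{(1)}(A;B)\le i^{(1)}(A;A^c)$. Strict concavity gives $s^{(1)}_A+s^{(1)}_{A^c}<2s^{(1)}_{\theta=1/2}$. If $A$ converges to the profile $1/2$, so does $A^c$, and the bound is approached by Theorem \ref{th:formula}(i).

\paragraph{The constants.}
Let $n_a=0$ and $n_b=1$. In Eq.~\eqref{eq:vN} we have $|dz|=dt/(4\sinh^2(t/2))$. An integration by parts gives
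\[
s^{(1)}_{[0,1]}=\int_{\mathbb R}\frac{J_0(t)\,dt}{4\sinh^2(t/2)}=2\int_0^\infty\frac1{e^t-1}\Big(\frac1{e^t-1}+\frac12-\frac1t\Big)dt .
\]
With a factor $t^{\varepsilon}$ inserted, the last expression equals
\[
2\,\Gamma(1+\varepsilon)\Big[\zeta(\varepsilon)-\tfrac12\zeta(1+\varepsilon)-\zeta(\varepsilon)/\varepsilon\Big],
\]
where $\zeta$ is now Riemann's function. This holds term by term for $\varepsilon>1$, and down to $\varepsilon=0$ by analytic continuation. Using $\zeta(0)=-\frac12$, $\zeta'(0)=-\frac12\log2\pi$ and $\zeta(1+\varepsilon)=1/\varepsilon+\gamma+O(\varepsilon)$, we obtain $\log(2\pi)-\gamma-1$.

By Eq.~\eqref{eq:uniform}, $2s^{(1)}_{\theta=1/2}$ is the mean of $\eta$ under the normalized arcsine law, which is $2\log2-1$. The difference of these two numbers is $\gamma+\log(2/\pi)$, as stated in Eq.~\eqref{eq:constants}.

\end{appendix}

\end{document}
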